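\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\labelitemi}{$\diamond$}

\begin{document}

\title{The Approximability of \\ Nonnegative Matrix Underapproximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonnegative Matrix Underapproximation (NMU) asks for a product of two nonnegative matrices with inner dimension $r$ that lies entrywise below a given matrix and minimizes the squared Frobenius error. Gillis and Glineur proved that finding an exact optimum is NP-hard for each fixed $r$.

We show that, for each fixed $r\ge2$, it is NP-hard even to approximate the optimum within a factor $2^{L^{1-\varepsilon}}$, where $L$ is the length of the input. A nearly linear factor remains NP-hard on binary matrices when $r\ge12$.

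The rank-one problem behaves differently: we give a deterministic polynomial-time $(\frac43+\varepsilon)$-approximation for arbitrary nonnegative matrices. The constant $\frac43$ is optimal under the Small Set Expansion Hypothesis.
\end{abstract}

\section{Introduction}

Nonnegative Matrix Factorization (NMF) represents a data matrix $M\in\R^{m\times n}_+$ approximately as a product $VW$, with $V\in\R_+^{m\times r}$ and $W\in\R_+^{r\times n}$. No cancellation can occur in such a product, so the columns of $V$ can be read as parts from which the data are assembled \cite{LS}. Gillis and Glineur \cite{GG} proposed to require also that the product never exceed the data. The resulting problem is Nonnegative Matrix Underapproximation:
\begin{equation}
\opt_r(M)=\min\big\{\|M-VW\|_F^2 \;:\; V\in\R_+^{m\times r},\ W\in\R_+^{r\times n},\ VW\le M\big\}. \tag{NMU}\label{NMU}
\end{equation}
The extra constraint promotes sparsity. It also leaves a nonnegative residual, so that factors can be extracted one at a time, which makes the case $r=1$ especially important.

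The main theoretical result of \cite{GG} is that \eqref{NMU} is NP-hard for every fixed $r$. That theorem concerns exact optimization. It does not exclude an efficient algorithm coming within one percent of the optimum, and it makes no distinction between ranks. In this paper, we prove that the problem changes abruptly between ranks one and two. Let $\varepsilon>0$ be any constant.
\begin{itemize}
\item For every fixed $r\ge2$, approximation within $2^{L^{1-\varepsilon}}$ is NP-hard on inputs of length $L$. Approximation within any polynomial factor is NP-hard even for polynomially bounded integer entries (Theorem~\ref{th:hard}).
\item For every fixed $r\ge12$, approximation within $(m+n)^{1-\varepsilon}$ is NP-hard for binary matrices (Theorem~\ref{th:bin}).
\item For $r=1$, the factor $\frac43+\varepsilon$ is achievable in polynomial time (Theorem~\ref{th:alg}), while $\frac43-\varepsilon$ is NP-hard under the Small Set Expansion Hypothesis (Theorem~\ref{th:sse}).
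\end{itemize}
Only the last of these lower bounds depends on an unproved hypothesis. Section~\ref{s:nmu} reviews earlier work and proves the hardness results. Section~\ref{s:alg} presents the algorithm.

\section{Nonnegative Matrix Underapproximation}\label{s:nmu}

\subsection{Approximate solutions}

Inputs are integer matrices written in binary (rational matrices can be rescaled), and $L\ge mn$ is the total number of bits. In particular, $\|M\|_F\le2^L$. Vectors are columns, $\|\cdot\|$ is the Euclidean norm, and $M_{:j}$ is column $j$ of $M$. The minimum in \eqref{NMU} is attained, since every rank-one term of $VW$ lies between $0$ and $M$.

An \emph{$\alpha$-approximation} is a feasible pair with $\|M-VW\|_F^2\le\alpha\opt_r(M)$. Our reductions create a gap in $\opt_r(M)$, so they also apply to algorithms that only estimate this value.

A \emph{rectangle} is the product of a set of rows and a set of columns. The support of each rank-one term of a feasible solution is a rectangle containing no zero of $M$.

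\subsection{Related work}

Gillis and Glineur \cite[Lemma~1]{GG} observed that, if $M$ is the biadjacency matrix of a bipartite graph with edge set $E$, then
\begin{equation}\label{eq:bic}
\opt_1(M)=|E|-(\text{maximum number of edges of a biclique}).
\end{equation}
They deduced NP-hardness from a theorem of Peeters \cite{Pee}, and reached higher ranks with a block diagonal construction. Hochbaum \cite{Hoc} gave a $2$-approximation for the edge deletion problem \eqref{eq:bic}, also with edge weights. Manurangsi \cite{Man} proved strong conditional lower bounds for bicliques, and Theorem~\ref{th:sse} is a direct consequence of his work. We know of no earlier constant-factor algorithm for rank-one NMU on general matrices, and of no earlier result excluding all constant factors at a fixed rank.

If $r$ belongs to the input, deciding whether $\opt_r(M)=0$ is NP-hard \cite{Vav09}, which rules out every approximation factor. This argument is unavailable for fixed $r$, since the same question can then be decided in polynomial time \cite{AGKM}.

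The reduction closest to ours is due to Vandaele \cite{Van}, who proved that exact optimization of rank-two NMF is strongly NP-hard. He adds a dominant row and column and studies the rank-one Schur complement of a solution. We use the same device. The large gap comes from two further ingredients: the instance is encoded in the constraints rather than in the objective, and one row and one column are placed on a third, smaller scale.

\subsection{Complexity in rank two and above}

We first encode satisfiability by inequalities on a signed rank-one matrix. We then embed these inequalities in \eqref{NMU} with $r=2$, and finally pass to larger ranks.

Consider a set $\mathcal X$ of variables with two distinguished elements $\top$ and $\bot$, and a set $\mathcal T$ of triples $(x;y,z)$ of variables with $x\notin\{y,z\}$. The \emph{selection problem} is to decide whether some $s\in\{-1,1\}^{\mathcal X}$ satisfies
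\begin{equation}
s_\top=1,\qquad s_\bot=-1,\qquad s_x\in\{s_y,s_z\}\ \text{ for all }(x;y,z)\in\mathcal T. \tag{SEL}\label{SEL}
\end{equation}
It is NP-hard by reduction from 3-SAT. Take one variable per literal, and force complementary literals to differ with the triples $(\top;\ell,\bar\ell)$ and $(\bot;\ell,\bar\ell)$. Express a clause $\ell_1\vee\ell_2\vee\ell_3$ by $(\top;\ell_1,t)$ and $(t;\ell_2,\ell_3)$, where $t$ is a new variable.

Let $I=\mathcal X\cup\mathcal T$ and $N=|I|$. Define $C\in\R^{I\times I}$ by $C_{xx}=-1$ for $x\in\mathcal X$, by
\[
C_{ee}=-\tfrac12,\qquad C_{ex}=0,\qquad C_{ey}=C_{ze}=\tfrac12\qquad\text{for }e=(x;y,z)\in\mathcal T,
\]
and by setting all other entries to $1$.

\begin{lemma}\label{lem:sign}
\emph{(a)} If \eqref{SEL} has a solution, there are $a,b\in[-1,1]^I$ with $ab^T\le C$ and $a_\bot=b_\top=-1$.

\emph{(b)} If $a,b\in\R^I$ satisfy $a_\top a_\bot<0$ and $a_ib_j\le C_{ij}+0.05$ for all $i,j$, then \eqref{SEL} has a solution.
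\end{lemma}
\begin{proof}
(a) Put $(a_x,b_x)=(s_x,-s_x)$ for $x\in\mathcal X$. For $e=(x;y,z)$, put $(a_e,b_e)=(s_x,-s_x/2)$ if $s_y=s_x$. Otherwise $s_z=s_x$, and we put $(a_e,b_e)=(s_x/2,-s_x)$. In both cases $a_eb_e=-\frac12$ and $a_eb_x<0$. One of $a_eb_y$ and $a_zb_e$ equals $-1$, and the other has absolute value $\frac12$. The remaining inequalities are immediate.

(b) We have $a_ib_i<0$ for all $i\in I$. Let $s_i$ be the sign of $a_i$, so that $a_ib_j>0$ exactly when $s_i\ne s_j$. After replacing $(a,b)$ by $(-a,-b)$ if necessary, $s_\top=1$ and $s_\bot=-1$. Let $e=(x;y,z)\in\mathcal T$. If $s_e\neq s_x$, then
\[
0.45\cdot0.95\le(a_eb_e)(a_xb_x)=(a_eb_x)(a_xb_e)\le0.05\cdot1.05,
\]
which is false. Hence $s_e=s_x$. Suppose that $s_y=s_z\ne s_x$, and consider
\[
(a_eb_e)(a_xb_x)(a_yb_y)(a_zb_z)=(a_eb_y)(a_yb_x)(a_xb_z)(a_zb_e).
\]
The left side is at least $0.45\cdot0.95^3>0.38$. The four factors on the right are positive, so their product is at most $0.55^2\cdot1.05^2<0.34$. This contradiction shows that $s_x\in\{s_y,s_z\}$.
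\end{proof}

The condition $a_\top a_\bot<0$ is essential, since $a\equiv1$, $b\equiv-1$ always satisfies $ab^T\le C$. We will enforce it through the nonnegativity of $VW$. Let $T\ge2$ be an integer, add an index $0$ to $I$, and define vectors $f$ and $g$ by
\begin{align*}
f_0&=T^2,& f_\bot&=1,& f_i&=T\quad(i\in I\setminus\{\bot\}),\\
g_0&=T,& g_\top&=1/T,& g_j&=1\quad(j\in I\setminus\{\top\}).
\end{align*}
Our instance is
\begin{equation}\label{eq:M}
M=fg^T+\begin{pmatrix}0&0\\0&C\end{pmatrix}.
\end{equation}
We have $f_ig_j\ge1$ except at $(\bot,\top)$, where $C_{\bot\top}=1$. Therefore $M\ge0$.

\begin{lemma}\label{lem:gap}
If \eqref{SEL} has a solution, then $\opt_2(M)\le4N^2$. Otherwise, every feasible solution with $r=2$ leaves a residual entry larger than $T/40$, so that $\opt_2(M)>T^2/1600$.
\end{lemma}
\begin{proof}
Take $a,b$ from Lemma~\ref{lem:sign}(a), extend them by $a_0=b_0=0$, and set $A=fg^T+ab^T\le M$. Then $A\ge0$, because $a_ib_j\ge-1$ everywhere and $a_\bot b_\top=1$. A nonnegative matrix of rank at most two has a nonnegative factorization with $r=2$ \cite{Tho}: its nonzero columns, scaled to have sum one, lie on a line, and the two extreme ones can serve as $V$. Thus $\opt_2(M)\le\|M-A\|_F^2\le4N^2$.

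Conversely, let $\eta=1/40$, and let $A=VW$ be feasible with all entries of $M-A$ at most $\eta T$. Then $A_{00}\ge T^3-\eta T>0$. For $i,j\in I$, put $G_{ij}=A_{i0}A_{0j}/A_{00}$. The Schur complement of $A_{00}$ has rank at most one, so there are $a,b\in\R^I$ with
\[
a_ib_j=A_{ij}-G_{ij}\qquad(i,j\in I).
\]
We have $A_{i0}\ge T(f_i-\eta)>0$, $A_{0j}\ge T^2(g_j-\eta/T)>0$ and $A_{00}\le T^3$. Since $f_i\le T$ and $g_j\le1$, this gives
\[
G_{ij}\ge(f_i-\eta)(g_j-\eta/T)\ge f_ig_j-2\eta .
\]
Together with $A\le M$, we obtain $a_ib_j\le C_{ij}+0.05$. In particular, $a_\top b_\top$ and $a_\bot b_\bot$ are at most $-0.95$.

In the other direction, $G_{ij}\le f_ig_j/(1-\eta/T^2)\le(1+1/T)f_ig_j$. Hence $G_{\top\bot}\le T+1=M_{\top\bot}$ and $G_{\bot\top}\le2/T$. Using $A_{\top\bot}\ge M_{\top\bot}-\eta T$ and $A_{\bot\top}\ge0$, we find
\[
a_\top b_\bot\ge-\eta T,\qquad a_\bot b_\top\ge-2/T.
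\]
If $a_\top$ and $a_\bot$ had the same sign, both of these products would be negative, and then
\[
0.95^2\le(a_\top b_\top)(a_\bot b_\bot)=(a_\top b_\bot)(a_\bot b_\top)\le2\eta=0.05 .
\]
So $a_\top a_\bot<0$, and Lemma~\ref{lem:sign}(b) gives a solution of \eqref{SEL}.
\end{proof}

To increase the rank, we adapt the block diagonal argument of \cite{GG}.

\begin{lemma}\label{lem:pad}
Let $M\ge0$, let $B\ge0$ have rank one, and let $M'=\diag(M,B,\dots,B)$ contain $k$ copies of $B$. Then
\[
\min\{\opt_r(M),\|B\|_F^2\}\le\opt_{r+k}(M')\le\opt_r(M).
\]
\end{lemma}
\begin{proof}
For the upper bound, spend one term on each copy of $B$. For the lower bound, note that every term of a feasible solution is supported in a single diagonal block. Either some copy of $B$ receives no term, or $M$ receives at most $r$ terms.
\end{proof}

\begin{theorem}\label{th:hard}
Fix $r\ge2$. For every $\varepsilon>0$, it is NP-hard to approximate \eqref{NMU} within $2^{L^{1-\varepsilon}}$. For every positive integer $c$, it is NP-hard to approximate it within $(mn)^c$ on matrices whose entries are integers bounded by a polynomial in $mn$.
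\end{theorem}
\begin{proof}
Append $r-2$ diagonal entries equal to $T$ to the matrix \eqref{eq:M}, and multiply the result by $2T$. This gives a square integer matrix of order $n=N+r-1$ with entries at most $2T^4$. By Lemmas~\ref{lem:gap} and~\ref{lem:pad}, an approximation within $(T/(80N))^2$ decides \eqref{SEL}.

The choice $T=80Nn^c$ proves the second claim. For the first, take $T=80N2^{n^c}$ with a positive integer $c$ such that $(c+2)(1-\varepsilon)<c$. Then $L=O(n^{c+2})$, and the gap $2^{2n^c}$ exceeds $2^{L^{1-\varepsilon}}$ for all large $n$.
\end{proof}

\begin{remark}
For $r=2$, a trivial algorithm achieves the factor $2^{6L}$, so the exponent of $L$ is best possible. If $M$ has rank at most two, factor it exactly. Otherwise it has a nonzero integer minor of order three, and its singular values satisfy $\sigma_1\sigma_2\sigma_3\ge1$. Then $\opt_2(M)\ge\sigma_3^2\ge\|M\|_F^{-4}$, and the zero solution is within a factor $\|M\|_F^6$.
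\end{remark}

\subsection{Complexity for binary matrices}

The instances of \cite{GG} are binary, whereas \eqref{eq:M} has entries of very different sizes. A second reduction shows that large entries are not needed once the rank is a large enough constant.

\begin{theorem}\label{th:bin}
For every fixed $r\ge12$ and $\varepsilon>0$, it is NP-hard to approximate \eqref{NMU} within $(m+n)^{1-\varepsilon}$ on matrices $M\in\{0,1\}^{m\times n}$.
\end{theorem}
\begin{proof}
We use formulas of the following kind. Each variable has a \emph{class} $p\in\{1,2,3\}$ and takes a value in $\{+,-\}$. Each clause has a \emph{sign} $q\in\{+,-\}$ and is a nonempty set of variables of distinct classes. It is satisfied if one of these variables has value $q$.

Satisfiability of such formulas is NP-hard. Given a 3-SAT instance, create a variable $\ell^p$ of class $p$ for every literal $\ell$ and every $p$. For $p\ne p'$, place a clause of each sign on $\{\ell^p,\bar\ell^{p'}\}$. This forces the three copies of $\ell$ to agree, and to differ from those of $\bar\ell$. Then replace $\ell_1\vee\ell_2\vee\ell_3$ by the positive clause $\{\ell_1^1,\ell_2^2,\ell_3^3\}$.

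\emph{Construction.} Let $k=(p,q)$ range over the six pairs of a class and a sign. We build a binary matrix $F$. Its rows are the variables and new symbols $h_q,\rho_k,\rho'_k$. Its columns are the clauses and new symbols $g_p,\tau_k,\tau'_k$. Let $X_p$ be the set of variables of class $p$, and let $D_k$ be the set of clauses of sign $q$ that meet $X_p$. The ones of $F$ are the entries of the twelve rectangles
\[
P_k=\big(X_p\cup\{h_q,\rho_k\}\big)\times\big(D_k\cup\{g_p,\tau_k\}\big),\qquad
P'_k=\{\rho_k,\rho'_k\}\times\big(D_k\cup\{\tau'_k\}\big),
\]
except that $F_{xc}=0$ whenever the variable $x$ belongs to the clause $c$. Call the rows $h_q,\rho_k$ and the columns $g_p,\tau'_k$ \emph{heavy}. Call an entry \emph{required} if it equals one and lies in a heavy row or column. Let $M$ be obtained from $F$ by taking $T$ copies of every heavy row and column, and let $N$ be the total number of rows and columns of $F$.

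\emph{A satisfiable formula gives $\opt_{12}(M)\le N^2$.} Fix a satisfying assignment, and choose in each clause a satisfying variable, its witness. Obtain $Q_k$ from $P_k$ by removing the variables of value $q$ and the clauses whose witness is not in $X_p$. Obtain $Q'_k$ from $P'_k$ by removing the clauses whose witness is in $X_p$.

These rectangles contain no zero of $F$: if a clause remains in $Q_k$, its only variable in $X_p$ is its witness, which has been removed. They are also disjoint. Indeed, every variable and every clause lies in exactly one $Q_k$. Two rectangles $Q_k,Q_l$ with $k\ne l$ could therefore meet only in an entry $(h_q,g_p)$, but that entry belongs to $Q_{(p,q)}$ alone. Moreover, $Q'_k$ shares a row only with $Q_k$, and shares no column with it.

Every required entry is covered. An entry $(x,g_p)$ lies in the $Q_k$ containing $x$, an entry $(h_q,c)$ lies in the $Q_k$ containing $c$, and an entry $(\rho_k,c)$ lies in $Q_k$ or $Q'_k$. No other required entry was affected by the removals. After copying the heavy rows and columns, the indicators of the twelve rectangles thus add up to an underapproximation of $M$ with error at most $N^2$.

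\emph{If $\opt_{12}(M)<T$, the formula is satisfiable.} Take an optimal solution. For $t=1,\dots,T$, the $t$-th copies of the heavy rows and columns, together with all the other rows and columns of $F$, form a copy of $F$ inside $M$. The required entries of these $T$ copies are disjoint. Hence $VW$ is positive on all required entries of some copy, and twelve rectangles of ones cover the required entries of $F$.

The submatrix of $F$ with rows $\rho_k,\rho'_k$ and columns $\tau_k,\tau'_k$ is block diagonal with six blocks $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. Its twelve diagonal entries are required, and no rectangle of ones contains two of them. We can therefore name the rectangles so that $(\rho_k,\tau_k)\in Q_k$ and $(\rho'_k,\tau'_k)\in Q'_k$. The rows of $Q'_k$ then lie in $\{\rho_k,\rho'_k\}$. The rows of $Q_k$ lie in $X_p\cup\{h_q,\rho_k\}$, and its clause columns lie in $D_k$.

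For $x\in X_p$, the entry $(x,g_p)$ is covered, so $x$ is a row of $Q_{(p,q)}$ for some $q$. Choose such a $q$ and give $x$ the opposite value. For a clause $c$ of sign $q$, the entry $(h_q,c)$ is covered by some $Q_{(p,q)}$, so $c$ contains a variable $x\in X_p$. Since $F_{xc}=0$, this variable is not a row of $Q_{(p,q)}$. It has therefore received the value $q$, and $c$ is satisfied.

Finally, apply Lemma~\ref{lem:pad} with $r-12$ copies of a row of $T$ ones. The gap is $T/N^2$, while $m+n\le(N+2r)T$. Taking $T$ to be a sufficiently large fixed power of $N$ completes the proof.
\end{proof}

For $r=1$, we use the Small Set Expansion Hypothesis (SSEH) \cite{RS}. It asserts that for every $\eta>0$ there is $\delta>0$ for which it is NP-hard to distinguish two kinds of regular weighted graphs: those in which some set containing a fraction $\delta$ of the vertices has edge expansion at most $\eta$, and those in which all such sets have expansion at least $1-\eta$.

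\begin{theorem}\label{th:sse}
Under SSEH, for every $\varepsilon\in(0,\frac13]$, it is NP-hard to approximate \eqref{NMU} with $r=1$ within $\frac43-\varepsilon$, even on binary matrices.
\end{theorem}
\begin{proof}
Manurangsi \cite[Lemma~9]{Man} proved under SSEH that, for every $\delta>0$, it is NP-hard to distinguish bipartite graphs with $n$ vertices per side that contain $K_{(1/2-\delta)n,(1/2-\delta)n}$ from those that contain no $K_{\delta n,\delta n}$. Put $c=(\frac12-\delta)^2$. By \eqref{eq:bic}, the optimum is at most $|E|-cn^2$ in the first case and at least $|E|-\delta n^2$ in the second. Let $\alpha=\frac43-\varepsilon$, and choose $\delta$ so small that $\alpha(1-c)<1-\delta$. Since $\alpha\ge1$ and $|E|\le n^2$, we get $\alpha(|E|-cn^2)<|E|-\delta n^2$.
\end{proof}

\section{An algorithm for rank-one NMU based on a bilinear relaxation}\label{s:alg}

We now match Theorem~\ref{th:sse} on all nonnegative matrices. Write a rank-one solution as $vw^T$. Suppose for the moment that each $v_i$ and each $w_j$ must be chosen from a finite set $G_i$ or $H_j$ of nonnegative rationals. We relax these choices to probability distributions $\mu_i$ on $G_i$ and $\nu_j$ on $H_j$:
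\begin{align}
\min_{\mu,\nu}\quad&\Phi(\mu,\nu)=\sum_{i,j}\ \sum_{a\in G_i,\,b\in H_j}\mu_i(a)\nu_j(b)\,(M_{ij}-ab)^2 \tag{BR}\label{BR}\\
&\mu_i([a,\infty))+\nu_j([b,\infty))\le1\quad\text{whenever }a\in G_i,\ b\in H_j,\ ab>M_{ij}.\nonumber
\end{align}
The constraints are linear. They hold for the point masses at any feasible pair $(v,w)$ with coordinates in these sets, and $\Phi$ is then the error of that pair. Section~\ref{s:round} converts any feasible point of \eqref{BR} into an underapproximation, and Section~\ref{s:solve} explains how to choose the sets and nearly minimize $\Phi$.

\subsection{Rounding the distributions}\label{s:round}

Independent samples from $\mu_i$ and $\nu_j$ may violate $v_iw_j\le M_{ij}$. We instead use one random threshold, which couples large values of $v_i$ with small values of $w_j$. Threshold encodings and roundings of this kind are classical \cite{HN,BTV}. What we need is a bound on the cost of this coupling.

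\begin{lemma}\label{lem:ineq}
Let $X,Y$ be nonnegative random variables taking finitely many values, and let $(X',Y')$ be an independent copy of $(X,Y)$. If $(X-X')(Y-Y')\le0$ almost surely, then for every real $t$,
\[
\E(t-XY)^2\le\tfrac43\,\E(t-XY')^2.
\]
\end{lemma}
\begin{proof}
Put $P=XY$, $P'=X'Y'$ and $D=-(X-X')(Y-Y')\ge0$. Let $Z=(X-\E X)(Y-\E Y)$, $\kappa=-\E Z$, and
\[
d=\E[D\mid X,Y]=\kappa-Z\ge0 .
\]
Then $\E d=2\kappa$ and $\E[XY']=\E P+\kappa$, so
\begin{equation}\label{eq:m1}
4\,\E[XY']-3\,\E P=\E[P+2d].
\end{equation}
Expanding $D^2$ in the centered variables and applying the Cauchy--Schwarz inequality gives
\[
\E D^2=2\,\E Z^2+2\operatorname{Var}(X)\operatorname{Var}(Y)+4\kappa^2\ge2\,\E Z^2+6\kappa^2=2\,\E d^2 .
\]
The numbers $XY'$ and $X'Y$ have sum $P+P'+D$ and product $PP'$. Hence
\[
(XY')^2+(X'Y)^2=P^2+P'^2+2D(P+P')+D^2 .
\]
Taking expectations yields $\E(XY')^2\ge\E[P^2+2dP+d^2]$. As $dP\ge0$,
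\begin{equation}\label{eq:m2}
4\,\E(XY')^2-3\,\E P^2\ge\E[P^2+8dP+4d^2]\ge\E(P+2d)^2 .
\end{equation}
By \eqref{eq:m1} and \eqref{eq:m2}, we conclude that
\[
4\,\E(t-XY')^2-3\,\E(t-P)^2\ge\E(t-P-2d)^2\ge0. \qedhere
\]
\end{proof}

\begin{remark}
For binary variables and $t=1$, the lemma reads $\min(1,\alpha+\beta)\le\frac43(\alpha+\beta-\alpha\beta)$, where $\alpha$ and $\beta$ are the probabilities that $X$ and $Y$ vanish. This special case is familiar from maximum satisfiability \cite{GW}, and is tight at $\alpha=\beta=\frac12$.
\end{remark}

\begin{lemma}\label{lem:round}
From a rational feasible point of \eqref{BR}, one can compute in polynomial time $v,w\ge0$ with $vw^T\le M$ and $\|M-vw^T\|_F^2\le\frac43\Phi(\mu,\nu)$.
\end{lemma}
\begin{proof}
For $\theta\in(0,1)$, set
\begin{align*}
v_i(\theta)&=\max\{a\in G_i:\mu_i([a,\infty))>\theta\},\\
w_j(\theta)&=\max\{b\in H_j:\nu_j([b,\infty))>1-\theta\}.
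\end{align*}
The tail probabilities at $v_i(\theta)$ and $w_j(\theta)$ add up to more than one, so $v_i(\theta)w_j(\theta)\le M_{ij}$. For uniform $\theta$, these variables have laws $\mu_i$ and $\nu_j$. The first is nonincreasing in $\theta$ and the second is nondecreasing. Applying Lemma~\ref{lem:ineq} with $t=M_{ij}$ and summing over $i,j$ bounds the expected error by $\frac43\Phi(\mu,\nu)$. The pair $(v(\theta),w(\theta))$ is piecewise constant, with at most $\sum_i|G_i|+\sum_j|H_j|$ breakpoints. We try one $\theta$ in each interval and keep the best pair.
\end{proof}

\subsection{Solving the bilinear relaxation}\label{s:solve}

The objective of \eqref{BR} is not convex. We handle it by enumerating the values of a few linear forms, a standard method for quadratic programs of low rank (see, e.g., \cite{Vav92}).

\begin{lemma}\label{lem:bil}
Let $K$ be a nonempty polytope given by rational inequalities. Let $\ell$ be a rational affine function, let $\xi,\zeta$ be rational affine maps with $\|\xi\|,\|\zeta\|\le1$ on $K$, and let $Q$ be a rational matrix with $\|Q\|_F\le1$. For rational $\gamma\in(0,\frac12]$, a point of $K$ minimizing $\ell+\xi^TQ\zeta$ up to an additive error $6\gamma$ can be found in time $2^{O(\gamma^{-2}\log(1/\gamma))}$ times a polynomial in the input length.
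\end{lemma}
\begin{proof}
Let $k=\lceil\gamma^{-2}\rceil$, so that $\sigma_{k+1}(Q)\le\gamma$. An approximate singular value decomposition gives, in polynomial time, rational vectors $s_l,t_l$ of norm at most one such that $Q-\sum_{l=1}^ks_lt_l^T$ has spectral norm at most $2\gamma$. For each $z\in[-1,1]^k$ whose coordinates are multiples of $\gamma/k$, solve the linear program
\[
\min_K\ \ell+\sum_lz_l\,t_l^T\zeta\quad\text{such that}\quad|s_l^T\xi-z_l|\le\gamma/k\ \text{ for all }l .
\]
There are at most $(2k/\gamma+1)^k$ programs, and their feasible sets cover $K$. On each feasible set, the linear objective differs from the true one by at most $3\gamma$. The best of the computed points is therefore within $6\gamma$ of the minimum.
\end{proof}

A direct use of this lemma would give an additive error proportional to $\|M\|_F^2$, which can be much larger than the optimum. To avoid this, we first locate the solution up to a distance comparable to its residual. As in column selection for unconstrained approximation \cite{DRVW}, one column of $M$ suffices.

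\begin{lemma}\label{lem:loc}
Suppose that $1\le\|M\|_F\le2$, $v,w\ge0$, $\|v\|=1$ and $\|M-vw^T\|_F\le\Delta$. Then $M$ has a nonzero column $M_{:j}$ such that every vector $p$ within distance $\Delta$ of $M_{:j}/\|M_{:j}\|$ satisfies
\[
\|v-p\|\le5\Delta,\qquad\|w-M^Tp\|\le11\Delta .
\]
\end{lemma}
\begin{proof}
Let $R=M-vw^T$. We claim that some normalized column is within $4\Delta$ of $v$. If $\Delta\ge\frac12$, any nonzero column will do. Otherwise $\|w\|\ge\|M\|_F-\Delta\ge\frac12$, so $\sum_j\|R_{:j}\|^2\le4\Delta^2\sum_jw_j^2$. Some $j$ with $w_j>0$ then has $\|R_{:j}\|\le2\Delta w_j$. The vector $u=M_{:j}/w_j$ satisfies $\|u-v\|\le2\Delta<1$. It is thus nonzero, and normalizing it moves it by $|1-\|u\||\le2\Delta$. This proves the claim and the first bound. The second follows from $M^Tp-w=M^T(p-v)+R^Tv$.
\end{proof}

We can now state the algorithm. We assume that $1/\varepsilon$ is an integer, and set $\gamma=10^{-8}\varepsilon$. Given $(\mu,\nu)$, the symbols $X$ and $Y$ now denote independent random vectors whose coordinates have laws $\mu_i$ and $\nu_j$.

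\medskip
\noindent\textbf{Algorithm (Bilinear NMU).}
\begin{enumerate}
\item If $M$ has rank at most one, return an exact nonnegative factorization. Otherwise divide $M$ by a power of two so that $1\le\|M\|_F\le2$.
\item For each $\Delta\in\{2,1,\frac12,\dots,2^{-2L}\}$ and each nonzero column $M_{:j}$:
\begin{enumerate}
\item Round the coordinates of $M_{:j}/\|M_{:j}\|$ down to multiples of $\Delta/m$ to obtain $p$. Set $q=M^Tp$ and $h=\gamma\Delta/(m+n)$.
\item Let the sets $G_1,\dots,G_m$ and $H_1,\dots,H_n$ consist of the nonnegative multiples of $h$ within $12\Delta$ of the corresponding coordinate of $p$ or $q$.
\item Let $K$ be the set of feasible points of \eqref{BR} that satisfy the linear constraints $\E\|X-p\|^2\le144\Delta^2$ and $\E\|Y-q\|^2\le144\Delta^2$.
\item If $K\neq\emptyset$, approximately minimize $\Phi$ on $K$ by Lemma~\ref{lem:bil}, with the scaling given below, and round the result by Lemma~\ref{lem:round}.
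\end{enumerate}
\item Return the best pair found, after undoing the division in Step~1.
\end{enumerate}

\begin{theorem}\label{th:alg}
For every $\varepsilon\in(0,\frac12]$, a $(\frac43+\varepsilon)$-approximation of \eqref{NMU} with $r=1$ can be computed deterministically in time $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}L^{O(1)}$.
\end{theorem}
\begin{proof}
We first check that Lemma~\ref{lem:bil} applies. The quantities
\[
x=\E X-p,\quad y=\E Y-q,\quad\alpha=\E\|X\|^2-\|p\|^2,\quad\beta=\E\|Y\|^2-\|q\|^2
\]
are affine in $(\mu,\nu)$, and
\[
\Phi=\|M\|_F^2-2(\E X)^TM(\E Y)+\E\|X\|^2\,\E\|Y\|^2=\ell_0-2x^TMy+\alpha\beta
\]
for an affine function $\ell_0$. On $K$ we have $\|x\|,\|y\|\le12\Delta$. Also $\alpha=2p^Tx+\E\|X-p\|^2$, and similarly for $\beta$. Since $\|p\|\le1$, $\|q\|\le2$ and $\Delta\le2$, it follows that $|\alpha|,|\beta|\le48\Delta+144\Delta^2\le336\Delta$. With $B=5\cdot350^2$, the lemma therefore applies to $\Phi/(B\Delta^2)$, using
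\[
\xi=\frac{(x,\alpha)}{350\Delta},\qquad\zeta=\frac{(y,\beta)}{350\Delta},\qquad Q=\tfrac15\diag(-2M,1).
\]
It returns a point with $\Phi\le\min_K\Phi+6B\gamma\Delta^2$. Each set $G_i$ or $H_j$ has $O((m+n)/\gamma)$ elements of polynomial bit length, and Step~2 is executed $O(nL)$ times. This gives the running time. All pairs produced are feasible by Lemma~\ref{lem:round}.

It remains to exhibit one good iteration. An integer matrix of rank at least two has a nonzero minor of order two, so $\sigma_1\sigma_2\ge1$ and its optimal error is at least $\sigma_2^2\ge2^{-2L}$. Write $\omega=\opt_1(M)$ for the matrix obtained in Step~1. Then $2^{-4L}\le\omega\le4$, and one of the listed values of $\Delta$ satisfies $\omega\le\Delta^2\le4\omega$.

Take an optimal pair $(v^*,w^*)$ with $\|v^*\|=1$. Feasibility gives $\|w^*\|\le\|M\|_F\le2$. Consider this $\Delta$ and the column supplied by Lemma~\ref{lem:loc}. Round the coordinates of $v^*$ and $w^*$ down to multiples of $h$. The resulting pair $(v,w)$ is feasible, and each vector has moved by at most $\gamma\Delta$. Hence $\|v-p\|,\|w-q\|\le12\Delta$, and the point masses at $(v,w)$ belong to $K$. Moreover $\|v^*w^{*T}-vw^T\|_F\le3\gamma\Delta$, so
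\[
\min_K\Phi\le(\sqrt\omega+3\gamma\Delta)^2\le\omega+7\gamma\Delta^2 .
\]
The pair computed in this iteration has error at most
\[
\tfrac43\big(\omega+(7+6B)\gamma\Delta^2\big)\le\big(\tfrac43+\tfrac{16}3(7+6B)\gamma\big)\omega\le\big(\tfrac43+\varepsilon\big)\omega,
\]
because $\frac{16}{3}(7+6B)<10^8$.
\end{proof}

For unweighted bipartite graphs, this also improves on the factor $2$ of \cite{Hoc}.

\begin{corollary}
For every fixed $\varepsilon>0$, the problem of finding a biclique of a bipartite graph that leaves out as few edges as possible has a polynomial-time $(\frac43+\varepsilon)$-approximation.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:alg} to the biadjacency matrix. The support of $vw^T$ is a biclique, and every edge outside it contributes one to the error. Conclude with \eqref{eq:bic}.
\end{proof}

\section{Conclusion}

Although NMU is NP-hard at every fixed rank, its approximability depends sharply on the rank. One factor can be computed within $\frac43+\varepsilon$ of the optimal squared error, and no smaller constant is possible if SSEH holds and $\mathrm P\ne\mathrm{NP}$. With two or more factors, even the ratio $2^{L^{1-\varepsilon}}$ is out of reach unless $\mathrm P=\mathrm{NP}$. Thus each step of the recursive method of \cite{GG} can be given a constant-factor guarantee, but no efficient method can offer one for the whole factorization.

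We have not removed SSEH from the rank-one lower bound, nor settled the case of binary matrices with $2\le r\le11$. The constants in Theorem~\ref{th:alg} are also too large for computation, and it would be useful to combine the rounding of Lemma~\ref{lem:round} with a faster method for \eqref{BR}.

\end{document}
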